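\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic,algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\itemset}{\mathcal{X}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Near-Optimality of Bayesian Active Learning with Mixture Priors\\ via One Misspecified Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether a Bayesian active learner that hedges among $k$ candidate priors can still plan near-optimally. Mixing destroys the structure that makes planning tractable: independent labels become correlated, and a Markov decision process (MDP) becomes partially observable. We show that the mixture can be replaced by one deliberately misspecified prior, the \emph{median prior}, which keeps this structure. For arbitrary components and for every adaptive policy, the error of the median prior is at most a universal constant times the information that the policy gains about the true component.

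For pools, this turns any $\alpha$-approximate minimum cost algorithm for independent labels that allows a give-up option into an $O(\alpha\log(2\alpha)\log k)$-approximate algorithm for mixtures. For a mixture of $k$ arbitrary MDPs with a cheap reset, it approximates the Bayes-optimal cost of reaching a target, or of identifying the true model, within $O(k^{\epsilon})$ in polynomial time and within $O(\log^2 k)$ in quasi-polynomial time. These ratios do not depend on the noise, the number of states or the horizon. For identification, the exponent $2$ is optimal under a standard complexity assumption.
\end{abstract}

\section{Introduction}

A Bayesian active learning (AL) algorithm chooses its queries with the help of a prior, and the right prior is rarely known. Cuong, Ye and Lee \cite{cyl} proved that approximate AL algorithms lose little when the prior is perturbed in $\ell_1$ distance. For a learner with several candidates that are far apart, they proposed a mixture prior. Their guarantee for mixtures presupposes an algorithm that is already near-optimal for the mixture. Generalized binary search is such an algorithm when the task is to identify a labeling from an explicit list.

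In this paper, we ask where such algorithms come from in general. The difficulty is that tractable families of priors are not closed under mixing. Many adaptive problems have good algorithms for independent labels, but labels under a mixture are correlated. If queries also move the learner, as in robotic sensing, then each candidate is an MDP, while optimal planning for the mixture is PSPACE-hard \cite{chades}. A near-optimal policy must decide how much to learn about the true component, and identifying it may cost far more than the task itself.

Our approach is to misspecify the prior on purpose. For every query, we predict the outcome by a median of the components' predictions. The result is a product prior if the components are product priors, and an MDP if they are MDPs. It can be far from the mixture in $\ell_1$ distance. However, we prove that a policy can notice the difference only by gaining a proportional amount of information about the true component (Theorem \ref{thm:median}). Only $\ln k$ nats are available, so the wrong prior cannot mislead the learner for long.

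We apply this to the two problems considered in \cite{cyl}. For the \emph{maximum coverage problem}, a warm-up makes every $\alpha$-approximate algorithm for the median prior near $\alpha$-approximate for the mixture (Theorem \ref{thm:coverage}). For the \emph{minimum cost problem}, we obtain multiplicative guarantees. In pools, mixtures reduce to independent labels for every monotone goal, submodular or not (Theorem \ref{thm:pool}). Our main result needs no conditional independence of the observations: it approximates Bayes-optimal planning in a mixture of arbitrary MDPs, provided the learner can return to its starting state (Theorem \ref{thm:markov}). Its ratio is nearly the best possible (Theorem \ref{thm:hard}).

{\bf Related Works:}
Most approximation guarantees for adaptive problems assume independent or adaptively submodular observations \cite{gk,inz,jlls}, or an explicit list of deterministic scenarios \cite{ghkl,gnr,lhl}. The second group includes polylogarithmic ratios for noiseless informative path planning in metric spaces. For conditionally independent noisy tests, the guarantees in \cite{chkk,jnnr} depend on the amount of noise. The closest work for pools is by Chawla et al.\ \cite{cgmt}. They study Pandora's box under a mixture of $k$ product distributions and obtain a constant ratio, under a separation assumption and in time exponential in $k$.

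Mixtures of MDPs are known as hidden-model, latent or multi-environment MDPs \cite{chades,vjj}. The closest algorithms plan in the posterior mean MDP with an exploration bonus \cite{kn,cfhl}. Their guarantees bound the number of suboptimal steps by quantities that grow with the numbers of states and actions. We know of no earlier polylogarithmic approximation of the Bayes-optimal cost for general stochastic transitions.

Several of our tools have precedents. The median prior extends the most-likely-outcome prediction of \cite{gnr,lhl}, using the metric median of \cite{hs}. Lemma \ref{lem:hellinger} is a truncated, two-sided relative of the Hellinger chain rule \cite{jayram,js}. Paying for decorrelation with entropy is the idea behind correlation rounding \cite{rt}. Our doubling analysis follows \cite{inz}, and the loss of $\log\alpha$ from a give-up option also occurs in \cite{cgmt}. Lemma \ref{lem:lp} draws on techniques for Steiner and orienteering problems \cite{charikar,gkr,cp}. We also recall, but have not been able to check, a recent preprint of Rohwedder and Zenklusen that uses a lifted linear program for submodular rewards in a known MDP. We prove Lemma \ref{lem:lp} in full and claim no priority for that approach.

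\section{Preliminaries}

A learner makes queries and observes outcomes, both from finite sets. Every query has a known cost of at least $1$. A \emph{model} assigns a distribution over outcomes to each \emph{context}, that is, to each history followed by a query. A prior on labelings defines a model by conditioning, with arbitrary predictions after histories of probability zero.

We are given models $p_1,\dots,p_k$, where $k\ge2$, and a probability vector $w$. A hidden index $Z\sim w$ is drawn once, and all outcomes follow $p_Z$. We write $p$ for this mixture. Our algorithmic results concern two settings.

{\bf The Pool Setting:}
A query is an example $x$ from a pool $\itemset$. It costs $c(x)$, and its outcome is the label of $x$. Each $p_i$ is a product prior on labelings. Labels are persistent, and a policy queries each example at most once. If a new policy is started after some labels have been seen, we give those examples point-mass marginals and answer them from memory.

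{\bf The Markov Setting:}
The learner has an observed state in a finite set $\states$ and starts at $s_0$. A query is an action $a$ available at the current state $s$. It costs $c(s,a)$, and its outcome is the next state $s'\sim p_Z(\cdot\mid s,a)$. Sensor readings can be included in the state.

\medskip
Running a policy $\pi$ produces a \emph{transcript} $\tau$ of queries and outcomes. Its law is $p_i^\pi$ under component $i$ and $p^\pi=\sum_i w_ip_i^\pi$ under the mixture. We write $I(\pi)$ for the mutual information between $Z$ and $\tau$, in nats. It equals the expected decrease in the entropy $H(w)$ when $w$ is updated by Bayes' rule. After a history $\D$, the symbols $w$, $p$ and $I$ refer to the posterior. To \emph{cut off} a policy at $T$ means to stop it just before its cost would exceed $T$.

The squared Hellinger distance between two distributions is
\[
d(\mu,\nu)=\tfrac12\|\sqrt\mu-\sqrt\nu\|_2^2=1-\sum_y\sqrt{\mu(y)\nu(y)} .
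\]
Its square root is a metric, and total variation distance is at most $\sqrt{2d}$. For a randomized policy, all quantities are computed for each value of the random seed and then averaged.

The running time of each planning step may depend polynomially on the length of the history. Square roots can be avoided in computations: the rational quantity $\frac14\sum_y(\mu(y)-\nu(y))^2/(\mu(y)+\nu(y))$ lies in $[d/2,d]$, and using it changes only constants.

\section{Robustness: The Median Prior}

Fix a context, and let $\mu_1,\dots,\mu_k$ be the components' predictions there. Let $r_i$ be the least $r\ge0$ such that the set $\{j:\sqrt{d(\mu_i,\mu_j)}\le r\}$ has weight greater than $1/2$. The \emph{median prior} $q$ is the model that predicts $\mu_{i^*}$ in this context, where $i^*$ is the first index minimizing $r_i$.

The index $i^*$ varies from one context to another, but the weights $w$ are held fixed. Hence $q$ is a product prior in the pool setting and a single MDP in the Markov setting.

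For a transcript $\tau$, let $d_{i,t}$ be the distance $d$ between the predictions of $p_i$ and $q$ at step $t$. Define
\[
\Delta(\pi)=\sum_i w_i\,d(p_i^\pi,q^\pi),
\qquad
V(\tau)=\sum_i w_i\min\Big\{1,\sum_t d_{i,t}\Big\}.
\]
The first quantity is the error of the median prior as seen by $\pi$. The second is a coverage function of the contexts that $\pi$ visits. The following theorem is proved in Appendix \ref{apd:median}.

\begin{theorem}
\label{thm:median}
For arbitrary models $p_1,\dots,p_k$, any weights $w$, and any policy $\pi$ of bounded depth,
\begin{align}
\Delta(\pi)&\le 912\,I(\pi), \label{eq:info}\\
\tfrac1{19}\,\E_q[V]\le\Delta(\pi)&\le 6\,\E_q[V]. \label{eq:cover}
\end{align}
Moreover, every function $g$ of the transcript with values in $[0,1]$ satisfies
\begin{equation}
\E_p[g]\le 2\E_q[g]+4\Delta(\pi)
\quad\text{and}\quad
\E_q[g]\le 2\E_p[g]+4\Delta(\pi). \label{eq:transfer}
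\end{equation}
\end{theorem}

By \eqref{eq:info} and \eqref{eq:transfer}, a plan that works under $q$ either works under the mixture or is informative. By \eqref{eq:cover}, we can search for the policies that expose $q$ by solving a coverage problem under $q$ alone.

The two obvious surrogates fail \eqref{eq:info}. First, let one component of weight $\delta$ label every example $1$, and let the other label every example $0$. A policy with $\lceil1/\delta\rceil$ queries has $I\to0$ as $\delta\to0$, while the product of the \emph{mean} marginals has error $\Omega(1)$. Second, let $p_i$ label only $x_i$ positive, with uniform weights. If the surrogate is a \emph{single component} $p_j$, then querying $x_j$ gives error $1-1/k$ and $I=O(\log k/k)$.

In the Markov setting, we solve the coverage problem with the next lemma. Its proof is in Appendix \ref{apd:lp}.

\begin{lemma}
\label{lem:lp}
Let $q$ be an MDP with a given starting state. Consider at most $n$ items $e$, with weights $v_e\ge0$ of sum at most $2$ and rates $\delta_e(s,a,s')\in[0,1]$. Let
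\[
F(\tau)=\sum_e v_e\min\Big\{1,\sum_t\delta_e(s_t,a_t,s_{t+1})\Big\}.
\]
Let $T,\theta>0$, let $\ell\ge1$ be an integer, and put $\beta=16\ell n^{1/\ell}$. In time polynomial in $|\states|^\ell$, $\ell$, $n$ and the input size, we can do one of the following:
\begin{itemize}
\item correctly report that every policy of cost at most $T$ has $\E_q[F]<\theta$; or
\item return a policy with $\E_q[F]\ge\theta/\beta$ whose cost is always at most $2\beta T/\theta$ and has expectation at most $T$ under $q$.
\end{itemize}
\end{lemma}

\section{Mixture Prior: Maximum Coverage Problem}

In this problem we have a budget $T$ and a utility $f(\tau,Z)\in[0,1]$. The transcript may end with a free decision, such as the choice of a classifier. Let $\OPT$ be the largest expected utility, under the mixture, of a policy of cost at most $T$.

We call $A$ an \emph{$\alpha$-approximate} algorithm ($0<\alpha\le1$) if it solves the version without learning. That is, given weights $w$ and one product prior or MDP $q$, it returns a policy of cost at most $T$ that maximizes $\E_q[\sum_iw_if(\tau,i)]$ within a factor $\alpha$. The following theorem is proved in Appendix \ref{apd:coverage}.

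\begin{theorem}
\label{thm:coverage}
Let $0<\epsilon<1$. In the Markov setting, assume that every state has an action of cost at most $T$ that resets to $s_0$. There is a warm-up policy after which any $\alpha$-approximate algorithm, run with the current weights and median prior, achieves expected utility at least
\[
\alpha\,\OPT-(\alpha+1)\epsilon .
\]
In the pool setting, the warm-up takes polynomial time and has expected cost $O(T\epsilon^{-2}\log k)$. In the Markov setting, it uses Lemma \ref{lem:lp} with any $\ell\ge1$ and has expected cost $O(T\epsilon^{-2}\ell k^{1/\ell}\log k)$.
\end{theorem}

This has the form of Theorem 1 of \cite{cyl}. The $\ell_1$ distance there is replaced by an error that the learner can make as small as it wishes.

{\bf Application to Bayes-Adaptive Planning:}
Suppose that actions cost $1$ and that the utility is a sum of rewards $r(s,a,Z)\in[0,1/T]$. Dynamic programming in the median MDP is then an exact algorithm $A$. Taking $\ell=\lceil\log_2k\rceil$ gives the following.

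\begin{corollary}
After a warm-up of $O(T\epsilon^{-2}\log^2k)$ steps in expectation, planned in quasi-polynomial time, the optimal policy of the median MDP earns at least the Bayes-optimal $T$-step value of the original mixture minus $2\epsilon$.
\end{corollary}

\section{Mixture Prior: Minimum Cost Problem}

We now require the learner to finish a task, and we count all of its costs, including those of exploration. Let $\OPT$ be the infimum of the expected cost over all policies, under the mixture. Both settings use Algorithm \ref{alg:median}. It runs \emph{rounds} with a cost scale $R$ and doubles $R$ when they fail to finish. Each round has a \emph{charge} that is at least its cost. The rounds, the stopping rule and the parameters $K$ and $\Lambda$ are specified below.

\begin{algorithm}[t]
\caption{Active learning with the median prior}
\label{alg:median}
\begin{algorithmic}
\STATE {\bfseries Input:} Components $p_1,\dots,p_k$, weights $w$, and parameters $K,\Lambda$.
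\FOR{$R=1,2,4,\dots$}
\WHILE{the rounds run at scale $R$ have total charge less than $4K\Lambda R$}
\STATE If the stopping rule holds, {\bfseries stop};
\STATE Compute the median prior $q$ for the current weights $w$;
\STATE Run one round with $q$ and $R$;
\STATE Update $w$ by Bayes' rule;
\ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{The Pool Case}

The task is given by a \emph{penalty} $\lambda(\D)\in[0,\infty]$ for stopping with the labeled set $\D$. We assume that $\lambda$ can be evaluated efficiently and never increases when labels are added. A policy pays its query costs plus its final penalty. Penalties in $\{0,\infty\}$ describe arbitrary monotone goals.

The \emph{capped} task has penalty $\min\{\lambda,R\}$, so the learner may give up at price $R$. We call $A$ \emph{$\alpha$-approximate} ($\alpha\ge1$) if, for every product prior and every $R$, it returns a policy whose expected cost for the capped task is within a factor $\alpha$ of the optimum.

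The stopping rule is $\lambda(\D)\le R$. Let $\bar d_x=\sum_iw_i\,d(p_i(\cdot\mid x),q(\cdot\mid x))$. A round proceeds as follows.
\begin{itemize}
\item If some $x$ has $c(x)\le R$ and $\bar d_x>c(x)/(96R)$, query it. The charge is $c(x)$.
\item Otherwise, run the policy that $A$ returns for $q$ and $R$, cut off at $R$. The charge is $R$.
\end{itemize}
We take $K=96\cdot912$ and $\Lambda=1+\ln k$. The next theorem is proved in Appendix \ref{apd:pool}.

\begin{theorem}
\label{thm:pool}
If $A$ is $\alpha$-approximate for product priors, then for every mixture of $k$ product priors, Algorithm \ref{alg:median} has expected cost
\[
O\big(\alpha\log(2\alpha)\log k\big)\cdot\OPT .
\]
Each round takes polynomial time and at most one call to $A$.
\end{theorem}

{\bf Application to Active Search:}
In cost-effective active search \cite{jgm}, the learner must find a given number of positive examples. More generally, each label carries a non-negative integer reward, and the learner must collect a quota. Jiang et al.\ \cite{jlls} give a constant-factor approximation for collecting a quota of independent rewards by a tour in a metric space. A pool is a star metric, and the cap is one more example of cost $R$ whose reward equals the quota. Hence $\alpha=O(1)$.

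\begin{corollary}
Active search with arbitrary costs and rewards has a polynomial-time $O(\log k)$-approximation under any mixture of $k$ product priors.
\end{corollary}

\subsection{The Markov Case}

The task is given by $m\ge1$ \emph{requirements} and a number $u\in\{0,1\}$. A requirement is a set of transitions $(s,a,s')$, and it is met once one of them occurs. The task is finished when at most $u$ requirements are unmet. This is also the stopping rule.

Let $c_0$ be a \emph{return cost}: from every state, some policy reaches $s_0$ with expected cost at most $c_0$ under every component. A reset action is the simplest example. The algorithm does not need to know $c_0$ or these policies.

Let $n=k+m$, and let $U$ be the set of unmet requirements. A round applies Lemma \ref{lem:lp} to $q$ from the current state, with $T=2R$, $\theta=1/96$, and the following items.
\begin{itemize}
\item Each requirement in $U$ has weight $1/|U|$. Its rate is the indicator of its transitions.
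\item Each component $i$ has weight $w_i$. Its rate is $d(p_i(\cdot\mid s,a),q(\cdot\mid s,a))$.
\end{itemize}
If the lemma returns a policy, the round runs it. The charge is $R$ plus the cost incurred. We take $\Lambda=1+2\ln n$ and $K=912\cdot13000\,\beta$, where $\beta=16\ell n^{1/\ell}$. Our main theorem is proved in Appendix \ref{apd:markov}.

\begin{theorem}
\label{thm:markov}
For every mixture of $k$ MDPs and every integer $\ell\ge1$, Algorithm \ref{alg:median} has expected cost
\[
O\big(\ell\,n^{1/\ell}\log n\big)\cdot(\OPT+c_0).
\]
Each round is planned in time polynomial in $|\states|^\ell$, $\ell$ and the input size. In particular, the factor is $O(n^\epsilon)$ in polynomial time for any fixed $\epsilon>0$, and $O(\log^2n)$ in quasi-polynomial time.
\end{theorem}

{\bf Application to Shortest Paths and Model Identification:}
Reaching a target is the case $m=1$, $u=0$. For identifying $Z$ with certainty, let requirement $i$ consist of the transitions that are impossible under $p_i$, and take $u=1$. The latter extends the minimum cost problem of \cite{cyl} to queries that move the learner at random.

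\begin{corollary}
\label{cor:reach}
Suppose that every state has a reset action of cost $1$. The Bayes-optimal cost of reaching a target, and that of identifying the true MDP, can be achieved within a factor $O(k^\epsilon)$ in polynomial time per action, and within $O(\log^2k)$ in quasi-polynomial time per action.
\end{corollary}

\subsection{Discussions}

The ratio for identification is nearly optimal. The next theorem adapts a reduction of Gupta, Nagarajan and Ravi \cite{gnr}, and we verify it in Appendix \ref{apd:hard}. We do not claim a matching lower bound for reaching a target.

\begin{theorem}
\label{thm:hard}
Let $\epsilon>0$. Unless NP has randomized quasi-polynomial time algorithms, no algorithm that spends quasi-polynomial time per action achieves ratio $\log^{2-\epsilon}k$ for the identification problem in Corollary \ref{cor:reach}.
\end{theorem}

Some assumption like a return cost is needed. Without one, it is PSPACE-complete even to decide whether a target can be reached with probability one \cite{vjj}.

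Our benchmark is the optimum for the mixture, as in the first bound of Theorem 5 of \cite{cyl}. A learner who knows $Z$ cannot be matched within $o(k)$. Indeed, if $p_i$ labels only $x_i$ positive, that learner finds a positive example with one query, while any other needs at least $(k+1)/2$ on average under uniform weights.

In Theorem \ref{thm:pool}, $\ln k$ serves only to bound the information that the remaining labels carry about $Z$. By the chain rule, this information can replace $H(w)$ in the proof. For example, suppose the components are logistic regression models with $r$ features. Each label is then the sign of a linear function of the parameters plus independent noise. Given the noise, at most $(|\itemset|+1)^r$ labelings are possible. So $\ln k$ can be replaced by $r\ln(|\itemset|+1)$, however many components there are.

\section{Conclusion}

We showed that a mixture prior can be replaced by a single misspecified prior whose error is bounded by the information gained. This reduces mixtures to independent labels in pools, and it gives a polylogarithmic approximation of Bayes-optimal planning in mixtures of MDPs with cheap returns. We made no attempt to optimize the constants. It remains open whether the factors $\alpha$ and $\log k$ in Theorem \ref{thm:pool} must multiply.

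\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Theorem \ref{thm:median}}
\label{apd:median}

All claims are preserved by averaging over a seed, so let $\pi$ be deterministic. We first compare the distance between two transcript laws with the distances between their one-step predictions.

\begin{lemma}
\label{lem:hellinger}
Let $A$ and $B$ be the transcript laws of $\pi$ under two models. Let $d_t$ be the distance $d$ between their predictions at step $t$, and let $M=\min\{1,\sum_td_t\}$. Then
\[
\tfrac1{19}\,\E_B[M]\le d(A,B)\le6\,\E_B[M].
\]
\end{lemma}

\begin{proof}
\emph{Upper bound.} Work under $B$. Let $\xi_t$ be the square root of the likelihood ratio of the $t$-th outcome, and let $X=\prod_t\xi_t$. Then $d(A,B)=1-\E[X]$. Given the past, $\E[\xi_t]=1-d_t$ and $\E[\xi_t^2]\le1$, so $\E[(1-\xi_t)^2]\le2d_t$.

Let $\psi(x)=(\max\{2-x,0\})^2$, which lies in $[0,4]$ for $x\ge0$. For $0\le x\le2$, given the past,
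\[
\E[\psi(x\xi_t)]\le\E\big[(2-x+x(1-\xi_t))^2\big]\le\psi(x)+2(2-x)xd_t+2x^2d_t\le\psi(x)+8d_t .
\]
For $x>2$, the same bound follows from $\psi(x\xi_t)\le4(1-\xi_t)^2$.

The value $d_t$ is known before the $t$-th outcome. So we may stop the product just before the running sum of the $d_t$ exceeds $1$. The stopped product $X'$ satisfies $\E[\psi(X')]\le1+8\E[M]$. It differs from $X$ only when $M=1$, and therefore $\E[\psi(X)]\le1+12\E[M]$. By convexity, $\psi(x)\ge1+2(1-x)$. This gives $1-\E[X]\le6\E[M]$.

\emph{Lower bound.} Consider the model whose prediction is the normalized geometric mean of the two predictions, chosen arbitrarily when $d_t=1$. Let $G$ be its transcript law, and let $\phi=1-\prod_t(1-d_t)$. Then
\[
N:=\sqrt{AB}=G\cdot(1-\phi)
\]
pointwise. Summing over transcripts gives $\delta:=d(A,B)=\E_G[\phi]$.

Since $N\le G$, we have $\|\sqrt G-\sqrt N\|_2^2\le\sum(G-N)=\delta$. Since $N$ lies between $A$ and $B$ pointwise, $\|\sqrt N-\sqrt B\|_2^2\le2\delta$. As $0\le\phi\le1$, the triangle inequality yields
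\[
\sqrt{\E_B[\phi]}\le\sqrt{\E_G[\phi]}+\|\sqrt G-\sqrt B\|_2\le(2+\sqrt2)\sqrt\delta .
\]
Finally, $\phi\ge1-\exp(-\sum_td_t)\ge(1-1/e)M$, and $(2+\sqrt2)^2/(1-1/e)<19$.
\end{proof}

Applying the lemma with $A=p_i^\pi$ and $B=q^\pi$, and averaging over $i$, proves \eqref{eq:cover}.

To prove \eqref{eq:info}, fix $i$ and a context. In the metric $\sqrt d$, the ball of radius $r_i$ around $\mu_i$ and the ball of radius $r_{i^*}$ around $\mu_{i^*}$ both have weight greater than $1/2$. They intersect, so $\sqrt{d(\mu_i,\mu_{i^*})}\le2r_i$. By the minimality of $r_i$, the indices at distance less than $r_i$ from $\mu_i$ have weight at most $1/2$. Hence
\begin{equation}
\Prob_{j\sim w}\big[d(\mu_i,\mu_j)\ge\tfrac14d(\mu_i,\mu_{i^*})\big]\ge\tfrac12. \label{eq:median}
\end{equation}

Now fix a transcript. Let $M_{ij}$ and $M_{iq}$ be the values of $M$ for the pairs $(p_i,p_j)$ and $(p_i,q)$. Let $a=\sum_td_{i,t}$, and suppose $a>0$. Let $a_j\in[0,a]$ be the part of this sum over the steps at which $j$ satisfies the event in \eqref{eq:median}. Then $\sum_jw_ja_j\ge a/2$. By concavity,
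\[
M_{ij}\ge\min\{1,a_j/4\}\ge\frac{a_j}{a}\min\{1,a/4\}\ge\frac{a_j}{4a}M_{iq}.
\]
Thus $M_{iq}\le8\sum_jw_jM_{ij}$, which also holds if $a=0$. We use Lemma \ref{lem:hellinger} twice, both times with $B=p_i^\pi$:
\[
d(p_i^\pi,q^\pi)\le6\,\E_{p_i}[M_{iq}]\le48\sum_jw_j\E_{p_i}[M_{ij}]\le912\sum_jw_j\,d(p_i^\pi,p_j^\pi).
\]
The sum $\sum_{i,j}w_iw_j\,d(p_i^\pi,p_j^\pi)$ is the variance of the random vector $\sqrt{p_Z^\pi}$. It is at most the mean squared distance of this vector from $\sqrt{p^\pi}$. Since $2d\le\mathrm{KL}$, this is at most $\sum_iw_i\mathrm{KL}(p_i^\pi\,\|\,p^\pi)=I(\pi)$. This proves \eqref{eq:info}.

For any two laws $A$ and $B$, the triangle inequality gives $\sqrt{\E_A[g]}\le\sqrt{\E_B[g]}+\sqrt{2d(A,B)}$. Hence $\E_A[g]\le2\E_B[g]+4d(A,B)$. Applying this to $p_i^\pi$ and $q^\pi$ in both orders, and averaging over $i$, proves \eqref{eq:transfer}.

\subsection{Proof of Lemma \ref{lem:lp}}
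\label{apd:lp}

We give the policy a counter and let it remember $\ell$ earlier states. A linear program then limits how often an item can be credited during any block of counter values.

{\bf Records.}
Let $b=\lfloor n^{1/\ell}\rfloor+1$, so that $b^\ell>n$ and $b\le2n^{1/\ell}$. The counter $j\in\{0,\dots,n\}$ starts at $0$. After a transition it may \emph{tick}, that is, increase by one. The \emph{record} is $\sigma=(j;s^0,\dots,s^{\ell-1})$, where $s^r$ is the state at the moment the counter reached $b^r\lfloor j/b^r\rfloor$. Initially, every $s^r$ is the starting state.

A tick on arrival at $s'$ produces the record $\sigma\oplus s'$. It has counter $j+1$, and $s^r$ is replaced by $s'$ whenever $b^r$ divides $j+1$. In particular, when a record is entered, the current state is its entry $s^0$.

A \emph{block} is an interval $J=[j_0,j_0+b^r)$, where $0\le r<\ell$ and $j_0$ is a positive multiple of $b^r$. A record $\sigma$ with counter in $J$ determines the record with which $J$ was entered, namely
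\[
\sigma|_J=(j_0;s^r,\dots,s^r,s^{r+1},\dots,s^{\ell-1}).
\]
For $1\le j\le n$, the base-$b$ expansion of $b^\ell-j$ partitions $[j,b^\ell)$ into at most $\ell(b-1)$ blocks.

{\bf The linear program.}
All variables are non-negative. The variable $x(\sigma,s,a)$ is the expected number of times that $a$ is played at $(\sigma,s)$. For $\omega=(\sigma,s,a,s')$, write $x(\omega)=x(\sigma,s,a)\,q(s'\mid s,a)$. The variable $z(\omega)$ counts the transitions $\omega$ that tick, and is zero when the counter is $n$. The variable $y_e(\omega)$ counts those credited to item $e$.

Let $\mathrm{in}(\sigma,s)$ be the total flow into $(\sigma,s)$. Here the initial pair receives one unit, and each $\omega=(\sigma,s,a,s')$ sends $x(\omega)-z(\omega)$ to $(\sigma,s')$ and $z(\omega)$ to $(\sigma\oplus s',s')$. Let $\mathrm{ent}(\nu)$ be the sum of $z(\omega)$ over the ticks that produce the record $\nu$. We maximize $\sum_ev_e\sum_\omega y_e(\omega)$ subject to
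\begin{gather*}
\sum_ax(\sigma,s,a)\le\mathrm{in}(\sigma,s),\qquad
\sum_{\sigma,s,a}c(s,a)\,x(\sigma,s,a)\le T,\\
y_e(\omega)\le z(\omega)\le x(\omega),\qquad
y_e(\omega)\le\delta_e(s,a,s')\,x(\omega),
\end{gather*}
and, for every item $e$, block $J$ and record $\nu$ with counter $\min J$,
\begin{equation}
\sum_{\omega:\ \sigma\text{ has counter in }J,\ \sigma|_J=\nu}y_e(\omega)\le\mathrm{ent}(\nu). \label{eq:block}
\end{equation}
There are at most $(n+1)|\states|^\ell$ records, so the program can be solved in the stated time.

{\bf Relaxation.}
Run any policy of cost at most $T$. At every transition, let each item $e$ be \emph{hit} independently with probability $\delta_e(s,a,s')$, without telling the policy. Tick whenever some item is hit for the first time, and credit each item with its first hit. The expected counts are feasible. In particular, \eqref{eq:block} holds because an item is credited at most once, and a credit counted on the left requires that $\nu$ was entered.

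The objective value is $\sum_ev_e\E_q[1-\prod_t(1-\delta_e(s_t,a_t,s_{t+1}))]\ge\E_q[F]/2$. So if the optimum of the program is less than $\theta/2$, the report in the lemma is correct. Assume from now on that it is at least $\theta/2$.

{\bf Rounding.}
At $(\sigma,s)$, play $a$ with probability $x(\sigma,s,a)/\mathrm{in}(\sigma,s)$, and stop with the remaining probability. After a transition $\omega$, tick with probability $z(\omega)/x(\omega)$. We read $0/0$ as $0$.

Let $\Pi$ be the substochastic transition matrix of this chain, and let $\iota$ be the indicator of the initial pair. Then $\mathrm{in}=\iota+\mathrm{in}\,\Pi$. The vector of expected visits $o=\sum_{t\ge0}\iota\Pi^t$ is therefore at most $\mathrm{in}$, and the expected cost is at most $T$.

The difference $\zeta=\mathrm{in}-o\ge0$ satisfies $\zeta=\zeta\Pi$. Sum this identity over the pairs with counter at most $j$. These pairs receive no flow from larger counters, so a pair with counter $j$ and $\zeta>0$ never ticks. Thus the expected number of ticks on $\omega$ is exactly $z(\omega)$. Each record $\nu$ with positive counter is entered with probability $\mathrm{ent}(\nu)$.

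Fix $e$. For the analysis, \emph{mark} each tick on $\omega$ with probability $y_e(\omega)/z(\omega)$. The number $N$ of marks has mean $\sum_\omega y_e(\omega)$. Once a record $\nu$ is entered, the future does not depend on the past. By \eqref{eq:block}, given any history up to the entry into a block, the expected number of marks made from that block is at most $1$.

The first mark moves the counter to some $j\ge1$, and the remaining counter values lie in at most $\ell(b-1)$ blocks. Hence $\E[N\mid N\ge1]\le1+\ell(b-1)\le\ell b$, which gives
\[
\Prob[N\ge1]\ge\frac1{\ell b}\sum_\omega y_e(\omega).
\]

Let $W=\sum_t\delta_e(s_t,a_t,s_{t+1})$. Given the past and the current transition, a mark has probability at most $\delta_e(s,a,s')$. So the expected number of marks on steps at which the running sum, including that step, is at most $1$ is bounded by $\E[\min\{1,W\}]$. Any other mark requires $W>1$. Therefore $\Prob[N\ge1]\le2\E[\min\{1,W\}]$.

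Summing over items gives $\E_q[F]\ge\theta/(4\ell b)\ge2\theta/\beta$. Finally, cut the policy off at $2\beta T/\theta$. By Markov's inequality, this changes the transcript with probability at most $\theta/(2\beta)$. Since $F\le2$, we retain $\E_q[F]\ge\theta/\beta$.

\subsection{Proof of Theorem \ref{thm:coverage}}
\label{apd:coverage}

Let $\theta=\epsilon^2/12$. The warm-up repeats a step, updating $w$ and $q$ each time. It ends at a history where every policy of cost at most $T$ has $\E_q[V]\le\theta$.

In the pool setting, a step queries any $x$ with $c(x)\le T$ and $\bar d_x>\theta c(x)/T$, where $\bar d_x=\sum_iw_i\,d(p_i(\cdot\mid x),q(\cdot\mid x))$. If there is none, the warm-up ends, and $V\le\sum_t\bar d_{x_t}\le\theta$ for every policy of cost at most $T$. A single query has $\Delta=\bar d_x$, so \eqref{eq:info} gives $c(x)\le912\,TI/\theta$.

In the Markov setting, a step applies Lemma \ref{lem:lp} from $s_0$, with $F=V$ and $n=k$. If the lemma makes its report, the warm-up ends. Otherwise we run the returned policy and reset. For that policy, \eqref{eq:cover} gives $\Delta\ge\theta/(19\beta)$. Apply \eqref{eq:transfer} to its cost divided by $2\beta T/\theta$. The true expected cost of the step, including the reset, is at most
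\[
3T+8\beta T\Delta/\theta\le65\,\beta T\Delta/\theta\le65\cdot912\,\beta TI/\theta .
\]

In both settings, the expected sum of $I$ over the steps is at most $\ln k$. This proves the cost bounds and shows that the warm-up ends almost surely.

At the end, every policy of cost at most $T$ has $\Delta\le6\theta=\epsilon^2/2$. Its posterior expected utility differs from $\E_q[\sum_iw_if(\tau,i)]$ by at most
\[
\sum_iw_i\sqrt{2d(p_i^\pi,q^\pi)}\le\sqrt{2\Delta}\le\epsilon .
\]
Let $v^*$ be the posterior expected utility of running the originally optimal policy from its beginning. The policy returned by $A$ has posterior expected utility at least $\alpha(v^*-\epsilon)-\epsilon$. Since $\E[v^*]=\OPT$, the theorem follows.

\subsection{Proof of Theorem \ref{thm:pool}}
\label{apd:pool}

We first analyze Algorithm \ref{alg:median} in a form that serves both settings. Let $c^*\ge1$ be a random variable, which will be the cost of a benchmark policy, and let $B\ge1$. Call a history $\D$ \emph{$R$-good} if $\E[\min\{c^*,R\}\mid\D]\le R/B$.

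\begin{lemma}
\label{lem:doubling}
Let $K,\Lambda\ge1$. Suppose that at each scale $R$, every charge lies in $[1,KR]$ and stopping incurs a penalty of at most $R$. Suppose also that there is a potential $\Phi_R$ with values in $[0,\Lambda]$ such that every round from an $R$-good history $\D$ to the next history $\D'$ satisfies
\begin{equation}
\E[\mathrm{charge}\mid\D]\le KR\;\E[\Phi_R(\D)-\Phi_R(\D')\mid\D]. \label{eq:progress}
\end{equation}
Then Algorithm \ref{alg:median} has expected cost $O(K\Lambda B\log(2B))\,\E[c^*]$.
\end{lemma}

\begin{proof}
Let $a_j$ be the probability of reaching the scale $R=2^j$. Let $b_j$ be the probability that some round at this scale starts from a history that is not $R$-good.

Condition on reaching the scale, and consider its rounds before the first such history. Their number is bounded, and by \eqref{eq:progress} their expected total charge is at most $KR\Lambda$. By Markov's inequality, this charge reaches $4K\Lambda R$ with probability at most $1/4$. Hence
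\[
a_{j+1}\le a_j/4+b_j .
\]

Let $W_j=\min\{c^*,2^j\}\,\one[c^*>2^j/(2B)]$. A history that is not $2^j$-good has $\E[W_j\mid\D]>2^j/(2B)$. These conditional expectations form a non-negative martingale, so the maximal inequality gives $2^jb_j\le2B\,\E[W_j]$.

In $\sum_jW_j$, the terms with $2^j\le c^*$ add up to at most $2c^*$. At most $2+\log_2B$ other terms are nonzero, and each equals $c^*$. Multiplying the recursion by $2^{j+1}$ and taking partial sums, we obtain
\[
\sum_j2^ja_j\le2+4\sum_j2^jb_j\le2+8B(4+\log_2B)\,\E[c^*].
\]
The cost incurred at scale $R$, including a final penalty, is at most $4K\Lambda R+KR+R\le6K\Lambda R$. The lemma follows.
\end{proof}

We turn to the theorem. If $\lambda(\emptyset)\le1$, the algorithm stops at once, which is optimal. Otherwise, fix an optimal policy $\pi^*$, and let $c^*\ge1$ be its total cost on the true labeling. Take
\[
B=16\alpha,\qquad\Phi_R(\D)=H(w)+\one[\lambda(\D)>R].
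\]
It remains to check \eqref{eq:progress}. In a round that queries a single example $x$, we have $\Delta=\bar d_x$. So $c(x)\le96R\Delta\le KR\,I$ by \eqref{eq:info}, as required.

Consider a round that calls $A$ from an $R$-good history. We first show that the capped task is cheap under $q$. Run $\pi^*$ from its beginning, cut off at $R$. Let $\chi\in[0,1]$ be its total cost for the capped task, divided by $2R$. On the true labeling, $\chi\le\min\{c^*,R\}/R$, so $\E_p[\chi]\le1/B$.

Every example queried by this policy has $\bar d_x\le c(x)/(96R)$. Hence $V\le\chi/48$, and \eqref{eq:cover} gives $\Delta\le\E_q[\chi]/8$. By \eqref{eq:transfer},
\[
\E_q[\chi]\le2/B+\E_q[\chi]/2 .
\]
Thus $\E_q[\chi]\le4/B$, and the capped optimum under $q$ is at most $8R/B=R/(2\alpha)$.

The policy returned by $A$ therefore has expected capped cost at most $R/2$ under $q$. With probability at least $1/2$, this cost is less than $R$. In that case the policy is not cut off, and its transcript has $\lambda(\tau)<R$. Let $g=\one[\lambda(\tau)<R]$. Applying \eqref{eq:transfer} and \eqref{eq:info} to the policy that the round runs gives
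\[
\tfrac12\le\E_q[g]\le2\E_p[g]+4\Delta\le3648\,(\E_p[g]+I).
\]
If $g=1$, then $\lambda(\D')<R$ by monotonicity. So $\Phi_R$ decreases by at least $\E_p[g]+I\ge1/7296$ in expectation. The charge is $R$ and $K\ge7296$, so \eqref{eq:progress} holds. Lemma \ref{lem:doubling} now proves the theorem.

\subsection{Proof of Theorem \ref{thm:markov}}
\label{apd:markov}

Assume that the task is not finished at the start, and fix any policy $\pi^*$ of finite expected cost. Run it in a separate copy of the environment, with the same $Z$ and otherwise independent randomness. Let $c^*$ be $c_0$ plus the cost of that run. We apply Lemma \ref{lem:doubling} with
\[
B=4,\qquad\Phi_R(\D)=H(w)+\sum_{j=1}^{|U|}\frac1j\le1+2\ln n .
\]

Fix a round, and let $g(\tau)$ be the fraction of the requirements in $U$ that $\tau$ meets. The function passed to Lemma \ref{lem:lp} is $F=g+V$. The harmonic sum decreases by at least $g$, so $\Phi_R$ decreases by at least $\E_p[g]+I$ in expectation. The charge lies between $R$ and $R+384\beta R\le KR$.

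Suppose that the round starts from an $R$-good history. We first show that Lemma \ref{lem:lp} returns a policy. Goodness implies $c_0\le R/4$ and $\Prob[c^*\ge R\mid\D]\le1/4$. Consider the policy that returns to $s_0$ and then runs $\pi^*$ afresh, cut off at $2R$.

The return costs more than $R$ with probability at most $1/4$, by Markov's inequality. Given $\D$, the fresh run has the same law as the run in the separate copy, so it also costs more than $R$ with probability at most $1/4$. Thus both parts are completed with probability at least $1/2$. In that case $g\ge(|U|-u)/|U|\ge1/2$, because $|U|>u$. By \eqref{eq:transfer} and \eqref{eq:cover}, this policy satisfies
\[
\tfrac14\le\E_p[g]\le2\E_q[g]+24\E_q[V]\le24\,\E_q[F].
\]
Hence $\E_q[F]\ge1/96=\theta$, and the lemma cannot make its report.

Now consider the returned policy. By Lemma \ref{lem:lp}, \eqref{eq:transfer} and \eqref{eq:cover},
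\[
\frac1{96\beta}\le\E_q[g]+\E_q[V]\le2\E_p[g]+23\Delta .
\]
So $1\le2208\,\beta\,(\E_p[g]+\Delta)$. The cost of the policy is at most $384\beta R$ and has mean at most $2R$ under $q$. By \eqref{eq:transfer}, its true mean is at most $4R+1536\beta R\Delta$. Therefore
\[
\E[\mathrm{charge}\mid\D]\le5R+1536\beta R\Delta\le13000\,\beta R\,(\E_p[g]+\Delta)\le KR\,(\E_p[g]+I),
\]
where the last step uses \eqref{eq:info}. This is \eqref{eq:progress}.

Lemma \ref{lem:doubling} bounds the expected cost by $O(\beta\log n)\,\E[c^*]$. Taking the infimum over $\pi^*$ proves the bound. The two special cases follow from $\ell=\lceil2/\epsilon\rceil$ and $\ell=\lceil\log_2n\rceil$.

\subsection{Proof of Theorem \ref{thm:hard}}
\label{apd:hard}

In the group Steiner tree problem, we are given an undirected graph with edge lengths, a root, and vertex sets $G_1,\dots,G_k$. We seek a shortest tree that contains the root and meets every $G_i$. Let $L^*$ be its length. Halperin and Krauthgamer \cite{hk} show, by a randomized quasi-polynomial time reduction from NP, that $L^*$ is hard to approximate within $\log^{2-\epsilon}k$ for every fixed $\epsilon>0$. We may assume that the root is in no group. By scaling and rounding at a constant loss, we may also assume that the lengths are polynomially bounded positive integers.

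We build components $p_0,\dots,p_k$ with $w_0=1/2$ and $w_i=1/(2k)$ for $i\ge1$. A state is a vertex together with a signal. An action traverses an edge at the cost of its length, or resets to the root at cost $1$. On arrival at $v$, the signal is $i$ if $Z=i\ge1$ and $v\in G_i$, and it is $0$ otherwise.

A walk around an optimal tree identifies $Z$, so $\OPT\le2L^*$. When $Z=0$, component $i$ can be ruled out only by visiting $G_i$. The edges traversed in that case therefore contain a group Steiner tree. A $\rho$-approximate policy has expected cost at most $4\rho L^*$ given $Z=0$. Simulating it with $Z=0$ yields, with probability at least $1/2$ and within polynomially many actions, a tree of length at most $8\rho L^*$. Applying the hardness result with $\epsilon/2$ completes the proof.

\end{document}
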